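# Protecting vulnerable nodes in time-aware threshold diffusion: A tree-embedding perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *ASR*-MAX problem asks for at most $k$ seeds that maximize the ratio between the expected numbers of influenced non-vulnerable and vulnerable users, each increased by a constant $c>0$. Its original approximation guarantee can be as weak as linear in the number of vulnerable users. We show that its approximability depends sharply on the diffusion model. For the linear threshold model on any directed $n$-node network, with random delays, a deadline and nodes that may stay silent, we give a randomized $O(\log^{10} n)$-approximation in time polynomial in the input size and $1/c$. The numerator may be any monotone submodular function.

The algorithm rests on a structural theorem. For every Markov chain on $n$ states, stopped at any stopping time of at most $n$ steps, the probability of hitting a set is approximated by a sum of $O(\log n)$ minimum cuts in one random tree, with expected distortion $O(\log^9 n)$.

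We also prove two lower bounds. For general submodular numerators, a ratio of $\log^{1-\varepsilon}n$ is impossible unless NP has quasi-polynomial Las Vegas algorithms. Under independent cascade, even with probabilities $1/\text{in-degree}$ on acyclic networks, a ratio of $2^{\log^{1-\varepsilon}n}$ is impossible assuming Almost-ETH.

**Keywords:** Influence maximization, Vulnerable nodes, Linear threshold model, Tree embeddings, Markov chains

## 1. Introduction

A viral marketing campaign starts from a few selected users, or *seeds*, and relies on them to pass a message on [1]. The message may also reach people whom it harms. Chen, Loukides, Pissis and Chan [2] call these users *vulnerable* and propose maximizing the *additively smoothed ratio*
$$ASR(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sigma_{\mathcal V}(S)+c}$$
over seed-sets $S$ of size at most $k$. Here $\sigma_{\mathcal N}(S)$ and $\sigma_{\mathcal V}(S)$ are the expected numbers of influenced non-vulnerable and vulnerable users. We call $\sigma_{\mathcal V}$ the *exposure*.

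Their algorithm, for the independent cascade model, achieves in expectation a fraction $(1-1/e)(\sigma_{\mathcal V}(S^*)+c)/(|\mathcal V|+c)$ of the value of an optimal set $S^*$. The guarantee is thus weakest when a safe campaign exists. They leave other diffusion models for future work, in particular time-aware ones and ones in which some activated nodes pass nothing on.

The difficulty is that a good campaign may be safe only because its seeds all expose the *same* few users. For general set systems, the known algorithms for finding such overlaps lose polynomial factors. We show that threshold diffusion is much more tractable: up to polylogarithmic factors, all of its overlaps are described by one random hierarchy of clusters.

**Contribution.** Our results are the following.

*(1) A tree embedding for hitting probabilities.* Consider any Markov chain on at most $n$ states, stopped at any stopping time of at most $n$ steps, and let $f(S)$ be the probability that it visits $S$ before stopping. We construct a random tree $\mathcal T$ and a sum $F_{\mathcal T}$ of $O(\log n)$ minimum-cut functions on it such that
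$$f(S)\le F_{\mathcal T}(S)\quad\text{and}\quad \mathbb E[F_{\mathcal T}(S)]\le O(\log^9 n)\,f(S)\qquad\text{for every }S$$
(Theorem 3). The chain need not be reversible, and the stopping rule may depend on the whole past.

*(2) A polylogarithmic approximation.* We design *TEP* (Tree Embedding with tentative Payments). It gives a randomized $O(\log^{10}n)$-approximation for *ASR*-MAX in the time-aware linear threshold model, in time polynomial in the input size and $1/c$. It applies to every network and to every monotone submodular numerator (Theorems 4 and 5).

*(3) Limits.* Assuming Almost-ETH, no polylogarithmic ratio is possible under independent cascade, even with the edge probabilities used in the experiments of [2] (Theorem 1). In the generality of (2), an almost logarithmic loss is necessary unless NP has quasi-polynomial Las Vegas algorithms (Theorem 2).

The results are theoretical, and we have not optimized the exponents.

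**Paper organization.** Section 2 gives background. Section 3 defines the problem and proves the lower bounds. Section 4 proves the embedding theorem. Section 5 presents *TEP*, and Section 6 a variation. Section 7 reviews related work, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Submodular functions

A *benefit function* is a monotone submodular set function $g$ with $g(\varnothing)=0$, given by a value oracle. We write $g(A\mid R)=g(A\cup R)-g(R)$. This quantity is non-increasing in $R$ and subadditive in $A$. For $\Gamma>0$, the function $\min\{g,\Gamma\}$ is again a benefit function.

### 2.2. Diffusion models

A network is a directed graph with edge probabilities $p(u,v)$. Its node set $V$ is partitioned into non-vulnerable nodes $\mathcal N$ and vulnerable nodes $\mathcal V\neq\varnothing$. Seeds are chosen from $\mathcal N$. We define the models in their live-edge form [1].

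In the *independent cascade* (IC) model, each edge $(u,v)$ is live independently with probability $p(u,v)$. A node is influenced if a live path leads to it from a seed. The *weighted cascade* is the case $p(u,v)=1/\text{in-degree}(v)$.

In the *time-aware linear threshold* model, $\sum_u p(u,v)\le1$ for every $v$, and the following choices are made independently:

- Each node $v$ picks $u$ as its *parent* with probability $p(u,v)$, and has no parent with the remaining probability.
- Each edge draws a non-negative delay from an efficiently samplable distribution.
- Each node is *silent* with a given probability.

Given a deadline $\tau\in[0,\infty]$, a node $v_0$ is influenced if its chain of parents $v_0,v_1,\dots$ reaches a seed $v_s$ with total delay at most $\tau$, and none of $v_1,\dots,v_{s-1}$ is silent. With no deadline and no silent nodes, this is the linear threshold model [1]. Geometric delays with a deadline were studied in [3].

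### 2.3. Stopped Markov chains

Let $P$ be a stochastic matrix on a finite set $\Omega$. A *stopped chain* consists of a process $(X_s)_{s\ge0}$ adapted to a filtration $(\mathcal F_s)$, with $\Pr[X_{s+1}=y\mid\mathcal F_s]=P(X_s,y)$, and a stopping time $\zeta$. A time $s$ is *alive* if $s<\zeta$. The process itself continues after $\zeta$. Its *hitting function* is
$$f(S)=\Pr[X_s\in S\text{ for some }s<\zeta].$$
From now on, $n\ge2$ is an upper bound on both $|\Omega|$ and $\zeta$.

The stopped chain is *simulable* if $P$ is given and we can sample in polynomial time both a run up to $\zeta$ and a continuation of any partial run. Arithmetic on real numbers is counted at unit cost.

**Lemma 1.** *In the time-aware linear threshold model, $\sigma_{\mathcal V}(S)=|\mathcal V|\,f(S)$ for the hitting function $f$ of a simulable stopped chain with $n=|V|+1$.*

**Proof.** Let $\Omega=V\cup\{\bot\}$ with $\bot$ absorbing. Put $P(v,u)=p(u,v)$ and send the remaining probability to $\bot$. Start at a uniformly random vulnerable node. At each step, also draw the delay of the traversed edge and whether the new node is silent.

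Let $\zeta$ be the first $s$ at which $X_s=\bot$, or $X_s$ repeats an earlier node, or the total delay exceeds $\tau$, or $s\ge2$ and $X_{s-1}$ is silent. Then $\zeta\le|V|$. Until a node repeats, every random choice is being examined for the first time. So the alive part of the process is distributed as the usable part of the chain of parents of $X_0$. □

We also use two standard facts about the Hellinger distance $\|\sqrt\mu-\sqrt\nu\|_2$ between distributions. It does not increase when one stochastic kernel is applied to both distributions. Its square is at most the relative entropy $\mathrm{KL}(\mu\|\nu)$, taken with natural logarithms.

### 2.4. Known hardness results

**Densest subgraph [4, Theorem 1].** Almost-ETH states that, for every $\gamma>0$, 3SAT on $N$ variables has no $O(2^{N^{1-\gamma}})$-time algorithm. Assume it, and fix $\varepsilon\in(0,1)$. Given an $m$-vertex graph and an integer $\kappa$, no polynomial-time algorithm distinguishes the case that the graph has a $\kappa$-clique from the case that any $\kappa$ vertices span at most $\delta\binom\kappa2$ edges, where $\delta=2^{-(\log_2 m)^{1-\varepsilon}}$.

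**Group Steiner tree [5].** The input is a rooted tree with edge costs and a list of groups of vertices. The goal is a cheapest rooted subtree meeting every group. For every $\varepsilon>0$, instances of size $N$ admit no polynomial-time $\log^{2-\varepsilon}N$-approximation unless NP has quasi-polynomial Las Vegas algorithms.

To exclude randomized algorithms, both assumptions are read with bounded-error randomization allowed.

## 3. Problem definition and hardness

**Problem 1** (*ASR*-MAX with a general benefit). *Given a network, a diffusion model, a benefit function $g$ on $\mathcal N$, an integer $k\ge1$ and $c>0$, find $S\subseteq\mathcal N$ with $|S|\le k$ that maximizes $(g(S)+c)/(\sigma_{\mathcal V}(S)+c)$.*

The *ASR*-MAX problem of [2] is the case $g=\sigma_{\mathcal N}$. An $\alpha$-approximation returns a set whose value is at least $1/\alpha$ times the optimum. We first show that the choice of model matters.

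**Theorem 1.** *Assume Almost-ETH and fix $\varepsilon>0$. Under the weighted cascade, ASR-MAX has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation, even on acyclic networks with $c=1$.*

**Proof.** Take a graph $H$ on $m$ vertices and $\kappa\ge2$ as in Section 2.4, with $\varepsilon/2$ in place of $\varepsilon$. Put $W=m^2$, $M=m^6$ and $k=\binom\kappa2$.

For each edge $e$ of $H$, create a non-vulnerable node $u_e$ with $M-1$ private non-vulnerable out-neighbors. For each vertex $a$, create a gadget of vulnerable nodes with layers $0,\dots,m-1$, each of size $W$. Every $u_e$ with $a\in e$ points to all of layer $0$, and every node of a layer points to all of the next layer. The gadget is *touched* if some such $u_e$ is a seed. An untouched gadget has exposure $0$. We claim that a touched one has exposure between $W/2$ and $O(W\log m)$.

Let $Y_t$ be the influenced fraction of layer $t$, and let $y_t=\mathbb E[Y_t]$. Given $Y_t=y$, the nodes of the next layer are influenced independently with probability $\varphi(y)=1-(1-1/W)^{Wy}$. Since $Wy\in\{0,\dots,W\}$, the Bonferroni inequalities give
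$$y-\frac{y^2}2\le\varphi(y)\le y-\frac{y(y-1/W)}3\le y.$$
Hence $y_t$ is non-increasing. By Jensen's inequality, $y_{t+1}\le y_t-y_t^2/6$ whenever $y_t\ge2/W$. Thus $y_t\le\max\{2/W,\,6/(t+6)\}$, and summing over $t$ gives the upper bound.

For the lower bound, the nodes of layer $0$ are influenced independently with probability at least $1/m$. By monotonicity, we may take it to be exactly $1/m$. Then $\mathbb E[Y_0^2]\le m^{-2}+1/(mW)$ and $\mathbb E[Y_{t+1}^2]\le\mathbb E[Y_t^2]+1/(mW)$, so $\mathbb E[Y_t^2]\le2/m^2$ for $t<m$. Therefore $y_t\ge1/m-t/m^2$ and $\sum_t y_t\ge1/2$. This proves the claim.

If $H$ has a $\kappa$-clique, seeding its edges gives $ASR=\Omega(\kappa M/(W\log m))$.

In the other case, suppose that a seed-set contains $r\ge1$ edge nodes and touches $h$ gadgets. If $h\le\kappa$, then $r\le\min\{h^2,\delta\kappa^2\}/2$. If $h>\kappa$, then averaging over $\kappa$-subsets and using $r\le k$ gives $r\le\min\{\delta h^2,\kappa^2\}/2$. Either way $r\le\sqrt\delta\,h\kappa/2$, so
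$$ASR\le\frac{rM+k+1}{hW/2}\le\frac{2\sqrt\delta\,\kappa M}{W}.$$
A seed-set without edge nodes has $ASR\le k+1$, which satisfies the same bound because $\delta\ge1/m$. The gap is $\Omega(\delta^{-1/2}/\log m)$. As $n=m^{O(1)}$, it exceeds $2^{\log^{1-\varepsilon}n}$ for large $m$. □

The probabilities in this construction are also valid linear threshold weights, so our algorithm applies to the same networks under that model. The next theorem limits how far its ratio can be improved.

**Theorem 2.** *Fix $\varepsilon>0$. In the time-aware linear threshold model, Problem 1 has no polynomial-time $\log^{1-\varepsilon}n$-approximation unless NP has quasi-polynomial Las Vegas algorithms. This holds even if $g$ is an explicit weighted coverage function.*

**Proof.** Take a group Steiner instance of size $N$ with positive optimum $\mathrm{OPT}$. We may assume that the groups consist of leaves. By standard scaling, at a constant-factor loss, the costs are polynomially bounded integers.

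List the leaves $x_1,\dots,x_m$ in depth-first order and let them form $\mathcal N$. Make $x_{a+1}$ the certain parent of $x_a$, with delay $1$, and put $\tau=m$. For each tree edge $e$, let $x_a,\dots,x_b$ be the leaves below it. Add $\mathrm{cost}(e)$ vulnerable nodes with certain parent $x_a$ and delay $m-(b-a)$. These nodes are influenced exactly when $S$ meets $\{x_a,\dots,x_b\}$. So $\sigma_{\mathcal V}(S)$ is the cost of the rooted subtree spanned by $S$.

Suppose we have an $\alpha$-approximation. Put $k=m$ and guess $c\in[\mathrm{OPT},2\,\mathrm{OPT}]$. When $r\ge1$ groups remain uncovered, let $g(S)$ be $4\alpha c$ times the number of these groups that $S$ meets. The optimum ratio is at least $2\alpha r$, so the returned set satisfies $g(S)/(\sigma_{\mathcal V}(S)+c)\ge2r-1\ge r$. It therefore covers at least one new group, at a cost of at most $4\alpha c/r$ per new group. Repeating covers all groups at cost $O(\alpha\log N)\,\mathrm{OPT}$, and the claim follows from [5]. □

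## 4. A tree bound for the exposure

Fix a stopped chain and put $J=\lceil\log_2n\rceil+1$. At level $i$, we cluster states from which the chain has nearly the same distribution after about $2^i$ steps. We then show that every set $S$ can be covered by clusters whose visitors are likely to hit $S$, and that a visitor meets few of these clusters.

### 4.1. The random tree

**Clocks and distances.** Let $\xi_0,\xi_1,\dots$ be independent uniform variables on $(0,1)$, independent of the stopped chain. For $0\le i\le J$, define
$$T_i(s)=\min\{t\ge s:\xi_t\le2^{-i}\},\qquad T_i=T_i(0).$$
Thus $s=T_0(s)\le T_1(s)\le\dots\le T_J(s)$.

Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $\xi_0,\dots,\xi_{s-1}$. Write $\Pr_x$ for the law of the unstopped chain started at $x$, together with its clocks. At a finite $\mathcal G$-stopping time $s$, the shifted process $(X_{s+t},\xi_{s+t})_{t\ge0}$ has conditional law $\Pr_{X_s}$.

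Let $\pi_i(x)$ be the law of $X_{T_i}$ under $\Pr_x$. It is row $x$ of the matrix $2^{-i}\bigl(I-(1-2^{-i})P\bigr)^{-1}$, that is, a personalized PageRank vector. Define the pseudometric
$$d_i(x,x')=\bigl\|\sqrt{\pi_i(x)}-\sqrt{\pi_i(x')}\bigr\|_2 .$$

**Lemma 2.** *We have $d_{i+1}\le d_i$. Moreover, if an event $E$ is determined by $(X_{T_i+t},\xi_{T_i+t})_{t\ge0}$, then*
$$\Bigl|\sqrt{\Pr\nolimits_x[E]}-\sqrt{\Pr\nolimits_{x'}[E]}\Bigr|\le d_i(x,x').$$

**Proof.** Given $X_{T_i}=y$, the shifted process is the chain started at $y$ with independent clocks, of which the first is uniform on $(0,2^{-i})$. This law does not depend on the starting state. So the laws of $X_{T_{i+1}}$ and of the indicator of $E$ arise from $\pi_i(x)$ through fixed kernels. Both claims follow from the contraction of the Hellinger distance. □

**Clustering.** We use the exponential shifts of [6]. Put
$$\Delta=\frac1{5\sqrt J},\qquad\beta=\frac{2\ln(2nJ)}{\Delta}.$$
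For each level $0\le i<J$ and each $z\in\Omega$, draw an independent exponential variable $\theta_{i,z}$ of rate $\beta$. Redraw all of them until none exceeds $\Delta/2$. By a union bound, each attempt succeeds with probability at least $1/2$.

At level $i$, a state $x$ *joins* the center $z$ that maximizes $\theta_{i,z}-d_i(x,z)$. This defines a partition $\mathcal P_i$. Let $\mathcal Q_i$ be the common refinement of $\mathcal P_i,\dots,\mathcal P_{J-1}$.

If $x$ joins $z$, then $d_i(x,z)\le\theta_{i,z}-\theta_{i,x}\le\Delta/2$. Hence
$$\text{every cluster of }\mathcal Q_i\text{ has }d_i\text{-diameter at most }\Delta.\tag{1}$$
Distinct states have $d_0$-distance $\sqrt2$, so $\mathcal Q_0$ consists of singletons.

The tree $\mathcal T$ has root $\Omega$ and successive levels $\mathcal Q_{J-1},\dots,\mathcal Q_0$, joined by inclusion. It is drawn independently of the chain and the clocks. Its distribution depends on neither the initial state nor the stopping rule.

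**Lemma 3.** *Let $K=2e(1+4\beta^2J^2\ln n)=O(\log^6n)$. For every state $x$ and level $i<J$, the expected number of clusters of $\mathcal Q_i$ that meet $\{X_0,\dots,X_{T_i}\}$ is at most $K$. The expectation is over $\Pr_x$ and $\mathcal T$.*

**Proof.** Put $\rho=1/(2\beta J)$. We first cover the path by few balls of radius $\rho$, and then show that each ball meets few clusters.

Let $\mu_t$ be the conditional law of $X_{T_i}$ given $\mathcal G_t$. It is a bounded martingale, and $\mu_t=\pi_i(X_t)$ for $t\le T_i$. Put $t_0=0$. Let $t_{r+1}$ be the first $t>t_r$ such that $t>T_i$ or $d_i(X_t,X_{t_r})>\rho$. These are almost surely finite stopping times. Writing $H$ for entropy, the martingale property gives
$$\mathbb E\bigl[\mathrm{KL}(\mu_{t_{r+1}}\|\mu_{t_r})\bigr]=\mathbb E[H(\mu_{t_r})]-\mathbb E[H(\mu_{t_{r+1}})].$$
The right-hand sides sum to at most $\ln n$. Whenever $t_{r+1}\le T_i$, the relative entropy exceeds $\rho^2$. So $X_0,\dots,X_{T_i}$ is covered by $d_i$-balls of radius $\rho$ whose expected number is at most $1+\rho^{-2}\ln n$.

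Now fix such a ball, with center $x_0$, and ignore the redrawing for the moment. Fix a level $\ell\ge i$. By Lemma 2, every point of the ball is within $d_\ell$-distance $\rho$ of $x_0$. For $z\in\Omega$, put
$$b_z=d_\ell(x_0,z)+\max_{z'\ne z}\bigl(\theta_{\ell,z'}-d_\ell(x_0,z')\bigr),$$
which is independent of $\theta_{\ell,z}$. Almost surely, $x_0$ joins $z$ exactly when $\theta_{\ell,z}\ge b_z$. If some point of the ball joins $z$, then $\theta_{\ell,z}\ge b_z-2\rho$ by the triangle inequality.

An exponential variable $\theta$ of rate $\beta$ satisfies $\Pr[\theta\ge b-2\rho]\le e^{2\beta\rho}\Pr[\theta\ge b]$ for every real $b$. Summing over $z$, the ball meets at most $e^{2\beta\rho}=e^{1/J}$ parts of $\mathcal P_\ell$ in expectation.

The number of clusters of $\mathcal Q_i$ that the ball meets is at most the product of these counts over $\ell\ge i$. The counts are independent, so the product has mean at most $e$. Redrawing amounts to conditioning on an event of probability at least $1/2$, which at most doubles this mean. □

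### 4.2. The bound function

The weights on the tree record how long a visitor is likely to stay alive. For an alive time $s$ and $0\le j\le J$, put
$$\psi_j(s)=\Pr[\zeta\le T_j(s)\mid\mathcal G_s]=\mathbb E\bigl[(1-2^{-j})^{\zeta-s}\mid\mathcal F_s\bigr].$$
Then $\psi_0(s)=0$ and $\psi_J(s)\ge1-n2^{-J}\ge1/2$. A *class* $j\in\{0,\dots,J-1\}$ is *admissible* at $s$ if
$$\psi_j(s)\le\tfrac18\qquad\text{and}\qquad\psi_{j+1}(s)\ge\tfrac1{16}.\tag{2}$$
Every alive time has an admissible class, namely the largest $j$ with $\psi_j(s)\le1/8$.

For a cluster $C$, define
$$w_j(C)=\Pr[X_s\in C\text{ for some alive }s\text{ at which }j\text{ is admissible}].$$
Let $\mathrm{cut}_j(S)$ be the least total $w_j$-weight of a family of nodes of $\mathcal T$ that covers $S$. This is the weight of a minimum node cut between the root and the leaves of $S$. Our bound function is
$$F_{\mathcal T}(S)=\sum_{j=0}^{J-1}\mathrm{cut}_j(S).$$

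**Theorem 3.** *Let $f$ be the hitting function of a stopped chain with at most $n$ states and $\zeta\le n$. Put $D=2048J^3K=O(\log^9n)$. For every $S\subseteq\Omega$,*
$$f(S)\le F_{\mathcal T}(S)\ \text{ for every }\mathcal T,\qquad\text{and}\qquad\mathbb E[F_{\mathcal T}(S)]\le D\,f(S).$$

**Proof.** Fix an optimal cover of $S$ for each class. A run that visits $S$ at an alive time has an admissible class $j$ at that time, and is then in a cluster of the $j$-th cover. The union bound gives the first inequality.

For the second inequality, fix a class $j$. It suffices to prove that $\mathbb E[\mathrm{cut}_j(S)]\le2048J^2Kf(S)$.

*Step 1: choosing a cover.* For $0\le i\le j$, let $A_i$ be the event that the unstopped chain visits $S$ during $[T_i,T_j]$. Put $A_{j+1}=\varnothing$. These events decrease with $i$. Define
$$Y_i=\Bigl\{x\in\Omega:\ \Pr\nolimits_x[A_i]\ge\tfrac14\ \text{ and }\ \Pr\nolimits_x[A_i\setminus A_{i+1}]\ge\tfrac1{4J}\Bigr\}.$$

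Let $x\in S$. Then $\Pr_x[A_0]=1$ and $\Pr_x[A_{j+1}]=0$, so these probabilities fall below $1/2$ within $J$ steps. Hence some $i\le j$ satisfies
$$\Pr\nolimits_x[A_i]\ge\tfrac12\qquad\text{and}\qquad\Pr\nolimits_x[A_i\setminus A_{i+1}]\ge\tfrac1{2J}.$$
Both events are determined by the process from time $T_i$ on. By (1), Lemma 2 and $(1/\sqrt2-1/5)^2>1/4$, the whole cluster of $\mathcal Q_i$ containing $x$ lies in $Y_i$. Consequently,
$$\mathrm{cut}_j(S)\le\sum_{i=0}^j\ \sum_{C\in\mathcal Q_i,\ C\subseteq Y_i}w_j(C).\tag{3}$$

Fix $i\le j$. Call a time $s$ *active* if it is alive, $j$ is admissible at $s$, and $X_s\in Y_i$. Being active is $\mathcal F_s$-measurable and does not depend on $\mathcal T$. The inner sum in (3) is at most the expected number of clusters of $\mathcal Q_i$ visited at active times.

*Step 2: runs with an active time tend to hit $S$.* Let $p_*$ be the probability that some time is active. Condition on $\mathcal G_s$ at the first active time $s$. The chain visits $S$ during $[s,T_j(s)]$ with probability at least $1/4$. By (2), we have $\zeta\le T_j(s)$ with probability at most $1/8$. So it visits $S$ while alive with probability at least $1/8$, and
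$$p_*\le8f(S).\tag{4}$$

*Step 3: active times occupy few clock intervals.* For a level $\ell$, let $N_\ell$ be the number of distinct values of $T_\ell(s)$ over active times $s$. Let $s^\ell_1$ be the first active time, and let $s^\ell_{r+1}$ be the first active time strictly after $T_\ell(s^\ell_r)$. These are $\mathcal G$-stopping times, and exactly $N_\ell$ of them are finite. We compare the $N_\ell$ in three ways. Each probability below is conditional on $\mathcal G_s$ at the finite stopping time $s$ in question.

At $s=s^\ell_r$, the event $T_\ell(s)=T_{\ell+1}(s)$ has probability $1/2$. The indices $r$ at which it occurs give distinct values of $T_{\ell+1}(s)$. Hence
$$\mathbb E[N_\ell]\le2\,\mathbb E[N_{\ell+1}].\tag{5}$$

At $s=s^{j+1}_r$, the event $\zeta\le T_{j+1}(s)$ has probability at least $1/16$ by (2). If it occurs, then $s^{j+1}_{r+1}$ is infinite. It therefore occurs for at most one $r$, and only in runs that have an active time. Hence
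$$\mathbb E[N_{j+1}]\le16\,p_*.\tag{6}$$

Finally, suppose that $i<j$. At $s=s^{i+1}_r$, consider the event that $S$ is visited during $[T_i(s),T_j(s)]$ but not during $[T_{i+1}(s),T_j(s)]$. It has probability at least $1/(4J)$, since $X_s\in Y_i$. Suppose that it occurs, and let $s'=s^{i+1}_{r'}$ with $r'>r$ and $T_j(s')=T_j(s)$. Then $s'>T_{i+1}(s)$, so $S$ is not visited during $[s',T_j(s')]$, and the event fails at $s'$. The indices at which it occurs thus give distinct values of $T_j(s)$. Hence
$$\mathbb E[N_{i+1}]\le4J\,\mathbb E[N_j].\tag{7}$$

Equations (4)–(6) give $\mathbb E[N_j]\le256f(S)$. Using (5) and (7) when $i<j$, we obtain
$$\mathbb E[N_i]\le2048J\,f(S)\qquad\text{for every }i\le j.$$

*Step 4: counting clusters.* Every active time lies in one of the $N_i$ intervals $[s^i_r,T_i(s^i_r)]$. Their starting times are stopping times independent of $\mathcal T$. By Lemma 3, each interval meets at most $K$ clusters of $\mathcal Q_i$ in conditional expectation. So the inner sum in (3) has mean at most $K\,\mathbb E[N_i]\le2048JKf(S)$. Summing over the at most $J$ levels completes the proof. □

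## 5. The *TEP* algorithm for maximizing *ASR*

### 5.1. Optimizing on the tree

Suppose that $\mathcal T$ carries $q$ non-negative weight functions $w_j$, whose indices we again call classes. To select a leaf, we must pay for every class at the leaf or at one of its ancestors.

The following procedure tentatively pays for all unpaid classes at the current node. It then withdraws each payment that the resulting gain does not justify, and tries again.

```
Procedure: Visit(C, U, R)
Input: tree node C, set U of unpaid classes, set R of seeds selected so far
Output: set A of non-vulnerable nodes in C
1  Z ← U                                  // classes tentatively paid at C
2  loop                                   // one round per iteration
3      A ← ∅
4      if C is a leaf {x} then
5          if Z = U and x ∈ 𝒩 then A ← {x}
6      else for each child C' of C do
7          A ← A ∪ Visit(C', U \ Z, R ∪ A)
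8      Z' ← { j ∈ Z : w_j(C) ≤ g(A | R) }
9      if Z' = Z then return A
10     Z ← Z'
```

Write $\mathrm{cut}^C_j(O)$ for the least $w_j$-weight of a cover of $O\cap C$ by nodes in the subtree rooted at $C$.

**Lemma 4.** *For a benefit function $g$, the set $A$ returned by* Visit$(C,U,R)$ *satisfies:*

*(a) $\mathrm{cut}^C_j(A)\le g(A\mid R)$ for every $j\in U$;*

*(b) $g(O\cap C\mid R\cup A)\le\sum_{j\in U}\mathrm{cut}^C_j(O)$ for every $O\subseteq\mathcal N$.*

**Proof.** We use induction on the height of $C$.

(a) If $j$ belongs to the final $Z$, then $C$ covers $A$ and $w_j(C)\le g(A\mid R)$. Suppose that it does not. At a leaf, $A$ is then empty. At an internal node, $j$ was passed to every child in the final round. The children's marginal gains telescope to $g(A\mid R)$, so adding their inequalities proves the claim.

(b) We may assume that $O\cap C\ne\varnothing$. Fix an optimal cover for each $j\in U$, and let $Z^*$ be the set of classes whose cover uses $C$ itself. At a leaf, $Z^*=U$. The right-hand side of (b) equals
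$$\sum_{j\in Z^*}w_j(C)+\Lambda,\qquad\text{where}\quad\Lambda=\sum_{j\in U\setminus Z^*}\ \sum_{C'\text{ child of }C}\mathrm{cut}^{C'}_j(O).$$

Consider the last round with $Z\supseteq Z^*$. Such a round exists because the first round qualifies. Let $A'$ be the set built in it. We claim that
$$g(O\cap C\mid R\cup A')\le\Lambda.\tag{8}$$
At a leaf, $A'=O\cap C$ and the left-hand side is zero. At an internal node, the children receive only classes in $U\setminus Z^*$. So (8) follows by adding their inequalities (b) and using submodularity.

If this round is the final one, we are done. Otherwise some $j\in Z^*$ is withdrawn in Step 8, which means that $g(A'\mid R)<w_j(C)$. Then
$$g(O\cap C\mid R\cup A)\le g(O\cap C\mid R)\le g(A'\mid R)+g(O\cap C\mid R\cup A')\le w_j(C)+\Lambda.\qquad\square$$

**Proposition 1.** *For $q\le J+1$, a call of* Visit *at the root performs $O(n^3\log^2n)$ evaluations of $g$.*

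**Proof.** Different rounds of one call pass sets $U\setminus Z$ of different sizes. A call at a given node of depth $h$ is therefore identified by a non-increasing sequence of $h$ integers in $\{0,\dots,q\}$. There are at most $2^{h+q}=O(n^2)$ such sequences, since $h\le J$. The tree has $O(nJ)$ nodes, and each call has at most $q+1$ rounds. □

### 5.2. The complete algorithm

*TEP* takes a simulable stopped chain, a benefit function $g$ on $\mathcal N\subseteq\Omega$, an integer $k$ and a budget $B>0$. It has three phases.

**Phase I (trees).** Draw $\lceil3\log_2n\rceil$ independent trees as in Section 4.1.

**Phase II (weights).** Sample polynomially many runs, in terms of $n$ and $1/B$. At every alive time $s$ of every run, estimate each $\psi_j(s)$ within $1/32$ by simulating continuations. Label $s$ with the largest $j<J$ whose estimate is at most $3/32$. Let $\widehat w_j(C)$ be the fraction of runs that visit $C$ at a time labeled $j$.

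**Phase III (search).** Consider every tree and every positive value $\Gamma=2^ag(\{x\})$, where $x\in\mathcal N$ and $a$ is an integer with $0\le a\le\log_2k$. Call Visit at the root with $R=\varnothing$, benefit $\min\{g,\Gamma\}$, and the following $J+1$ classes, all unpaid:
$$\frac{\Gamma}{12DB}\,\widehat w_j(C)\quad(0\le j<J),\qquad\text{and}\qquad\frac{\Gamma}{4k}\,|C|.$$
Split each returned set into four parts of size at most $k$. Output the part of largest benefit over all calls, or $\varnothing$ if there are no calls.

**Theorem 4.** *For a simulable stopped chain with hitting function $f$, TEP runs in time polynomial in the input size, $n$ and $1/B$. With probability at least $1-n^{-2}$, its output $S\subseteq\mathcal N$ satisfies*
$$|S|\le k,\qquad f(S)\le13JD\cdot B=O(\log^{10}n)\,B,$$
$$g(S)\ge\tfrac1{16}\max\{g(O):O\subseteq\mathcal N,\ |O|\le k,\ f(O)\le B\}.$$

**Proof.** The running time follows from Proposition 1.

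By Hoeffding's inequality and a union bound, polynomially many samples ensure the following with probability at least $1-n^{-3}$:

1. All estimates of $\psi_j(s)$ have the stated accuracy. Every label is then admissible.
2. For each of the at most $2^n$ sets $S$, the fraction of runs that hit $S$ while alive is at least $f(S)-B$.
3. For each cluster $C$ and class $j$, the event defining $w_j(C)$ occurs in a fraction at most $w_j(C)+B/(nJ)$ of the runs.

Assume these events. Define $\widehat F_{\mathcal T}$ from $\widehat w$ as $F_{\mathcal T}$ was defined from $w$. Every alive time has a label, and an optimal cover needs at most $n$ clusters. Hence, for all $S$,
$$f(S)-B\le\widehat F_{\mathcal T}(S)\le F_{\mathcal T}(S)+B.\tag{9}$$

Let $A$ be the result of any call in Phase III. By Lemma 4(a), its cut in each of the $J+1$ scaled classes is at most $\Gamma$. The last class gives $|A|\le4k$, so the split is possible. The other classes give $\widehat F_{\mathcal T}(A)\le12JDB$. By (9), every part of $A$ has hitting probability at most $13JDB$.

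Let $O$ attain the maximum in the statement. We may assume that $g(O)>0$. By Theorem 3 and Markov's inequality, each tree satisfies $F_{\mathcal T}(O)\le2DB$ with probability at least $1/2$. So, except with probability $n^{-3}$, some tree has $\widehat F_{\mathcal T}(O)\le3DB$.

The best singleton $\{x\}\subseteq O$ satisfies $g(\{x\})\le g(O)\le k\,g(\{x\})$. Thus one of the values tried satisfies $\Gamma\le g(O)<2\Gamma$. For this tree and this $\Gamma$, the scaled cuts of $O$ sum to at most $\Gamma/4+\Gamma/4$. Lemma 4(b), applied to $\min\{g,\Gamma\}$, gives $g(A)\ge\Gamma/2$. By subadditivity, one of the four parts has benefit at least $\Gamma/8\ge g(O)/16$. □

We now return to the ratio objective.

**Theorem 5.** *In the time-aware linear threshold model, Problem 1 has a randomized $O(\log^{10}n)$-approximation that succeeds with high probability and runs in time polynomial in the input size and $1/c$. The same holds for ASR-MAX, with no oracle for the spread.*

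**Proof.** By Lemma 1, $\sigma_{\mathcal V}=|\mathcal V|f$. Put $\alpha=13JD$. Run *TEP* for the budgets $B=2^ac/|\mathcal V|$, $a=0,1,\dots$, up to the first that is at least $1$. The sample for the smallest budget can be used for all of them. Among the outputs $S_B$, return the one that maximizes
$$\frac{g(S_B)+c}{\alpha|\mathcal V|B+c}.\tag{10}$$
By Theorem 4, this quantity is a lower bound on the true ratio of $S_B$.

Let $S^*$ be optimal, and let $B$ be the smallest budget tried with $B\ge f(S^*)$. Then $|\mathcal V|B\le2(\sigma_{\mathcal V}(S^*)+c)$ and $g(S_B)\ge g(S^*)/16$. So (10) is at least
$$\frac1{16(2\alpha+1)}\cdot\frac{g(S^*)+c}{\sigma_{\mathcal V}(S^*)+c}.$$

For *ASR*-MAX, let $g(S)$ be the average number of non-vulnerable nodes influenced by $S$ in a fixed sample of realizations of the model. This is a coverage function, and hence a benefit function. By Hoeffding's inequality, a sample of size polynomial in $n$ and $1/c$ gives $|g(S)-\sigma_{\mathcal N}(S)|\le c/2$ for all $S$ with high probability. Using $g$ in place of $\sigma_{\mathcal N}$ then loses a factor of at most $3$. □

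## 6. A variation of *TEP*

An organization may have to serve a fixed number of customers while exposing as few vulnerable users as possible. This is the Minimum $k$-Union problem for the hitting function.

**Proposition 2.** *Given a simulable stopped chain and $B>0$, suppose that some $k$-element set $O\subseteq\mathcal N$ has $f(O)\le B$. With high probability, in time polynomial in the input size, $n$ and $1/B$, one can find a $k$-element set $S\subseteq\mathcal N$ with $f(S)=O(\log^{11}n)\,B$.*

**Proof.** Let $R$ be the set selected so far, and put $r=k-|R|$. While $r>0$, run *TEP* with benefit $|S\setminus R|$ and size bound $r$, and add its output to $R$. The set $O\setminus R$ has at least $r$ elements, so each run adds at least $r/16$ new seeds. Thus $O(\log n)$ runs suffice, and the bound follows from the subadditivity of $f$. □

## 7. Related work

The *ASR* measure is due to Chen et al. [2], who proved NP-hardness and the guarantee quoted in Section 1. Sigalas et al. [7] study a deterministic domination version and obtain an $\Omega(k/n)$ fraction of the optimum on bounded-degree graphs. We know of no published subpolynomial ratio for Problem 1 under threshold diffusion.

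Ratios of submodular functions are studied in [8], and submodular budgets in [9]. For a general submodular cost, bicriteria guarantees like that of Theorem 4 must lose about $\sqrt n$ in the value-oracle model [9]. For $n$ explicit sets, the published ratios are $\widetilde O(n^{1/3})$ for Red-Blue Set Cover [10] and $O(n^{1/4+\varepsilon})$ for Minimum $k$-Union [11]. Both problems have polynomial lower bounds under the hypergraph Dense-versus-Random conjecture. Theorem 4 and Proposition 2 avoid these losses whenever the cost comes from a stopped chain. The edge-versus-vertex encoding in Theorem 1 is the standard link between such problems and densest subgraphs. Our layered gadget realizes it under the weighted cascade.

Theorem 3 is analogous to Räcke's tree approximation of cuts in undirected graphs [12]. For hitting probabilities, the closest precedents we know are the comparison of Brownian paths with percolation on trees by Peres [13], and the capacity estimate for Markov chains by Benjamini, Pemantle and Peres [14]. The former uses Euclidean geometry. The latter does not produce a tree or allow history-dependent stopping. PageRank clustering [15] and spectral profile approximation [16] find small sets that retain a reversible walk.

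The second half of Lemma 3 is the exponential-shift argument of Miller, Peng, Vladu and Xu [6]. Its first half uses entropy to control how fast the distribution of a walk changes with its starting point, an idea that appears for example in [17].

On a tree, our problem extends the budgeted form of the group and polymatroid Steiner problems. These have been treated by linear programming [18] and by recursive greedy algorithms [19,20]. Visit also accumulates marginal gains recursively. It differs in handling several cut functions at once and in not enumerating budgets for subtrees.

## 8. Concluding remarks

We proved that the hitting function of every stopped chain with polynomially bounded lifetime embeds into a random tree with polylogarithmic distortion. This yields a polylogarithmic approximation for *ASR*-MAX under time-aware threshold diffusion. Assuming Almost-ETH, no such approximation exists under the weighted cascade.

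Two questions remain. The first is to narrow the gap between the exponent $10$ in Theorem 5 and the exponent $1$ in Theorem 2. The second is to determine the best ratio when $g=\sigma_{\mathcal N}$. Theorem 2 uses a general coverage benefit, so it does not exclude a better ratio in that case.

## References

[1] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: KDD, 2003.

[2] H. Chen, G. Loukides, S.P. Pissis, H. Chan, Influence maximization in the presence of vulnerable nodes: A ratio perspective, Theor. Comput. Sci. 852 (2021) 84–103.

[3] W. Chen, W. Lu, N. Zhang, Time-critical influence maximization in social networks with time-delayed diffusion process, in: AAAI, 2012.

[4] P. Manurangsi, Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph, arXiv:1611.05991, version of October 2026.

[5] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: STOC, 2003.

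[6] G.L. Miller, R. Peng, A. Vladu, S.C. Xu, Improved parallel algorithms for spanners and hopsets, in: SPAA, 2015.

[7] I. Sigalas, N. Lazaropoulos, I. Lamprou, I. Vaxevanakis, V. Zissimopoulos, Domination and coverage problems under vulnerability constraints, arXiv:2607.07842, 2026.

[8] W. Bai, R. Iyer, K. Wei, J. Bilmes, Algorithms for optimizing the ratio of submodular functions, in: ICML, 2016.

[9] R. Iyer, J. Bilmes, Submodular optimization with submodular cover and submodular knapsack constraints, in: NIPS, 2013.

[10] E. Chlamtáč, Y. Makarychev, A. Vakilian, Approximating Red-Blue Set Cover and Minimum Monotone Satisfying Assignment, arXiv:2302.00213, 2023.

[11] E. Chlamtáč, M. Dinitz, Y. Makarychev, Minimizing the union: Tight approximations for small set bipartite vertex expansion, in: SODA, 2017.

[12] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, in: STOC, 2008.

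[13] Y. Peres, Intersection-equivalence of Brownian paths and certain branching processes, Commun. Math. Phys. 177 (1996).

[14] I. Benjamini, R. Pemantle, Y. Peres, Martin capacity for Markov chains, Ann. Probab. 23 (1995).

[15] R. Andersen, F. Chung, K. Lang, Local graph partitioning using PageRank vectors, in: FOCS, 2006.

[16] P. Raghavendra, D. Steurer, P. Tetali, Approximations for the isoperimetric and spectral profile of graphs and related parameters, in: STOC, 2010.

[17] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab. 43 (2015).

[18] N. Garg, G. Konjevod, R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, J. Algorithms 37 (2000).

[19] C. Chekuri, G. Even, G. Kortsarz, A greedy approximation algorithm for the group Steiner problem, Discrete Appl. Math. 154 (2006).

[20] G. Calinescu, A. Zelikovsky, The polymatroid Steiner problems, J. Comb. Optim. 9 (2005).
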